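# Collaborative Learning at the Exact Threshold

Claude

*Autonomous unpublished manuscript*

## (Optimal Averaging and Optimal Byzantine Resilience Together)

### Abstract

We determine the best accuracy that $n$ asynchronous nodes can guarantee when they learn from heterogeneous data and $f$ of them are Byzantine. El-Mhamdi et al. showed that $C$-collaborative learning is equivalent to $C$-averaging agreement, and left open which constants $C$ are achievable. We prove that, in every dimension, both problems are solvable if and only if $n>3f$ and $C\ge 2f/(n-f)$. The upper bounds come from two aggregation rules. The first projects the received vectors onto an intersection of balls, and attains $2f/(n-f)$ for all $n>3f$. The second runs in $O(n^2d)$ time in dimension $d$. It attains the same constant for $n\ge 4f$, and stays within a factor $3/2$ of it for all $n>3f$.

## 1 Introduction

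When nodes hold different data, a Byzantine node can pose as an honest node whose data are unusual. If the network is asynchronous, the adversary can also delay the honest nodes that would contradict it. Some error is therefore unavoidable, however long the nodes train.

El-Mhamdi, Farhadkhani, Guerraoui, Guirguis, Hoang and Rouault [1] measure this error by a constant $C$, the ratio of the final gradient norm to the heterogeneity of the honest gradients. Their main theorem equates $C$-collaborative learning with *$C$-averaging agreement*, in which nodes approximately agree on a vector close to the mean of the honest inputs. Writing $h=n-f$, they show that $n>3f$ and $C\ge 2f/h$ are necessary. Neither of their two algorithms attains this constant, and the one that tolerates $n>3f$ misses it by a factor $2\sqrt h$.

In this paper, we show that the two necessary conditions are together sufficient.

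**Contributions.** Our main result, Theorem 1, turns the equivalence of [1] into an exact characterization. It rests on a geometric statement (Theorem 4). Suppose that an adversary replaces $f$ out of $h>2f$ Euclidean vectors, whose diameter $\Delta$ is unknown. From the corrupted list alone, one can construct $h$ vectors whose distances to the originals sum to at most $2f\Delta$. We also give an efficient rule (Theorem 5).

| Algorithm | Resilience | Averaging constant | Polynomial time |
|---|---|---|---|
| MDA [1] | $n>6f$ | above $3f/h$, unbounded as $n/f\to6$ | no |
| RB-TM [1] | $n>3f$ | $4f/\sqrt h$ | yes |
| One MDA step [1], validated as in [9] | $n>3f$ | $\frac fh\left(3+\frac f{h-f}\right)$ | no |
| **Theorem 4** | $n>3f$ | $2f/h$, optimal | not claimed |
| **Theorem 5** | $n\ge4f$ | $2f/h$, optimal | yes |
| **Theorem 5** | $3f<n<4f$ | $(6f-n)/h<3f/h$ | yes |

We have not seen the third row stated. We include it because it follows from known ingredients and is the strongest baseline we know.

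**Related work: Byzantine learning.** With a trusted server and synchronous rounds, order-optimal errors and complexities are known when heterogeneity is measured by a variance [5, 6]. Guarantees in terms of the diameter are studied for that setting in [3]. In the decentralized asynchronous setting, MoNNA [2] has a gradient overhead linear in the fraction of faulty nodes. It needs $n\ge11f$, or $n>5f$ with more communication, and it also measures heterogeneity by a variance. These results do not determine the optimal $C$.

Our rules pull outliers inward, as centered clipping does [4]. The second rule uses means of nearest neighbors, as in [2, 5]. Our learning algorithm simplifies that of [1], and its analysis is the standard one for inexact gradients (see, e.g., [7]).

**Related work: Agreement.** Asynchronous agreement inside the convex hull of the honest inputs requires $n>(d+2)f$ [10]. Cambus and Melnyk [11] approximate the honest mean relative to an instance-dependent radius, with a ratio $O(\sqrt d)$ for $n>3f$. Milentijević and Schmid [13] keep asynchronous outputs within $2\sqrt{10}$ radii of the center of the smallest ball enclosing the honest inputs, for $n>4f$.

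We borrow three ideas from this literature. Intersecting constraints over all plausible honest sets is the safe-area principle of [10], applied to balls in [12, 13]. Balancing the directions of the tight balls is the classical argument behind the theorems of Jung and Kirszbraun, also used in [13]. Having nodes justify their messages is due to Bracha [8], and Dotan, Stern and Zohar [9] used it to agree inside the convex hull of validated values for $n>3f$. The two aggregation rules and their sharp analyses are the new part.

**Structure.** Section 2 fixes the model. Section 3 states the characterization and its reductions. Section 4 presents the two rules, and Section 5 concludes. Complete proofs follow in the supplementary material.

## 2 Model and Problem Definitions

### 2.1 Distributed computing assumptions

There are $n$ nodes, of which $f\ge1$ are Byzantine and $h=n-f\ge2$ are honest. Every pair of nodes shares an authenticated channel. An omniscient adversary controls the Byzantine nodes and all message delays, but messages between honest nodes eventually arrive. Every honest node must almost surely produce an output. Nodes compute with real numbers, and keep relaying broadcasts after they output.

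We use *reliable broadcast*, which can be implemented in this model when $n>3f$ [8]. Each instance has one sender and the following properties.

- An honest node delivers at most one message.
- If the sender is honest, every honest node eventually delivers its message, and no other.
- If some honest node delivers a message, then all honest nodes eventually deliver that message.

### 2.2 Machine learning assumptions

Honest node $j\in[h]$ has a loss $\mathcal L^{(j)}:\mathbb R^d\to\mathbb R$, and $\bar{\mathcal L}$ is the mean of these losses. Norms are Euclidean. We keep the four assumptions of [1].

**Assumption 1.** Each $\mathcal L^{(j)}$ is non-negative.

**Assumption 2.** Each $\nabla\mathcal L^{(j)}$ is $L$-Lipschitz, with $L>0$.

**Assumption 3.** Node $j$ can draw unbiased estimates of $\nabla\mathcal L^{(j)}(\theta)$ with variance at most $\sigma^2$. Distinct draws are independent.

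**Assumption 4.** At a common initial point $\theta_1$, each loss is at most $\mathcal L_{\max}>0$.

The heterogeneity is
$$K=\max_{j,k\in[h]}\ \sup_\theta\ \|\nabla\mathcal L^{(j)}(\theta)-\nabla\mathcal L^{(k)}(\theta)\|.$$
The reduction of [1] assumes $K>0$ and uses $K$ to set its number of iterations. Here, an algorithm is given $n,f,L,\sigma,\mathcal L_{\max}$ and bounds $0<K_-\le K\le K_+$. It must work however loose these bounds are.

As in [1], nodes may choose which iterate to return by drawing a common random index. This draw is independent of the execution, and is used for nothing else.

### 2.3 Collaborative learning

For a family $\vec x$ of $h$ vectors, $\bar x$ denotes its mean and $\Delta(\vec x)$ its diameter.

**Definition 1** ([1]). An algorithm solves *$C$-collaborative learning* if, for all losses as above, every input $\delta>0$ and every attack, the honest outputs $\vec\theta$ satisfy
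$$\mathbb E\,\Delta(\vec\theta)^2\le\delta^2\qquad\text{and}\qquad \mathbb E\|\nabla\bar{\mathcal L}(\bar\theta)\|^2\le(1+\delta)^2C^2K^2.$$

### 2.4 Averaging agreement

**Definition 2** ([1]). An algorithm solves *$C$-averaging agreement* if, for all honest inputs $\vec x$, every parameter $N\in\mathbb N$ and every attack, the honest outputs $\vec y$ satisfy
$$\mathbb E\,\Delta(\vec y)^2\le4^{-N}\Delta(\vec x)^2\qquad\text{and}\qquad\mathbb E\|\bar y-\bar x\|^2\le C^2\Delta(\vec x)^2.$$

## 3 The Threshold

**Theorem 1.** *For every dimension $d\ge1$ and every $C\ge0$, the following are equivalent.*

1. *$C$-collaborative learning is solvable.*
2. *$C$-averaging agreement is solvable.*
3. *$n>3f$ and $C\ge\dfrac{2f}{n-f}$.*

Under condition 3, Theorem 4 solves averaging agreement, and Theorem 2 then solves learning with the same constant. Theorem 3 shows that each of the first two conditions implies the third.

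### 3.1 From collaborative learning to averaging agreement

Let Avg solve $C$-averaging agreement. It suffices to consider $\delta\le1$. Set
$$T=\left\lceil\frac{2L\mathcal L_{\max}}{\delta C^2K_-^2}\right\rceil,\qquad b=1+\left\lfloor\frac{128h\sigma^2}{\delta^2K_-^2}\right\rfloor,$$
$$\omega=\delta\min\left\{\frac{C}{8(C+1)},\frac{L}{2K_+}\right\},\qquad N=\left\lceil\log_2\frac{2T}{\omega}\right\rceil.$$

> **Algorithm 1** (learning, at honest node $j$).
> 1. Start from $\theta^{(j)}_1=\theta_1$.
> 2. For $t=1,\dots,T$:
>    - average $b$ gradient estimates at $\theta_t^{(j)}$ to obtain $g^{(j)}_t$;
>    - run Avg with parameter $N$ and input $g_t^{(j)}$ to obtain $\gamma_t^{(j)}$;
>    - set $\theta^{(j)}_{t+1}=\theta^{(j)}_t-\gamma^{(j)}_t/L$.
> 3. Return $\theta^{(j)}_*$, where the common index $*$ is uniform in $[T]$.

**Theorem 2.** *If Avg solves $C$-averaging agreement with $C\ge1/h$, then Algorithm 1 solves $C$-collaborative learning.*

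The proof is in Section A.1. The precision $N$ keeps the models close throughout the run, so no agreement on the models is needed.

**Remark 1.** As a function of $\delta$, Algorithm 1 takes $O(\delta^{-1})$ iterations with batches of size $O(\delta^{-2})$. The reduction of [1, Remark 2] takes $\Theta(\delta^{-3})$ iterations with batches of that order.

### 3.2 The converse

**Theorem 3.** *If $C$-collaborative learning or $C$-averaging agreement is solvable, then $n>3f$ and $C\ge2f/h$.*

These bounds are due to [1, Theorems 5 and 6]. Section A.2 gives a direct proof, to confirm that they hold for randomized algorithms that are given $K_-$ and $K_+$.

## 4 Solutions to Averaging Agreement

From now on $n>3f$, that is, $h>2f$. We first pass from agreement to a single estimation step.

**Definition 3.** A deterministic rule $F:(\mathbb R^d)^h\to\mathbb R^d$ is *$C$-accurate* if $\|F(\vec w)-\bar x\|\le C\Delta(\vec x)$ whenever $\vec w$ and $\vec x$ coincide in at least $h-f$ positions.

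The following protocol is a simple form of the validated agreement of [9]. After round $0$, nodes announce only which values they used, and everyone recomputes the result.

> **Algorithm 2** (agreement with rule $F$ and parameter $N$, at honest node $j$).
> 1. In round $0$, reliably broadcast the input.
> 2. In round $s=1,\dots,N+3$, wait until values of round $s-1$ have been accepted for $h$ nodes. Reliably broadcast this set of $h$ nodes.
> 3. Output $y^{(j)}_{N+3}$ once it is accepted.
>
> Values are accepted in the background. A vector delivered from node $k$ in round $0$ is accepted as $y_0^{(k)}$. For $s\ge1$, suppose that a set $Q\subseteq[n]$ of size $h$ is delivered from $k$ in round $s$. Once $y_{s-1}^{(l)}$ is accepted for all $l\in Q$, accept
> $$y_s^{(k)}=F\big((y_0^{(l)})_{l\in Q}\big)\ \text{ if } s=1,\qquad y_s^{(k)}=\frac1h\sum_{l\in Q}y^{(l)}_{s-1}\ \text{ if } s\ge2.$$

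**Proposition 1.** *If $F$ is $C$-accurate with $C\le2$, then Algorithm 2 solves $C$-averaging agreement deterministically. Moreover, every honest output lies within $C\Delta(\vec x)$ of $\bar x$.*

The proof is in Section B.

Call $S\subseteq[h]$ a *core* if $|S|=h-f$. Given $\vec w$, the diameter of a core $S$ is that of $(w_i)_{i\in S}$. Both rules use the fact that any two cores share at least $h-2f\ge1$ indices.

### 4.1 Optimal averaging with optimal Byzantine resilience

A *candidate* is a triple $(S,u,\rho)$, where $S$ is a core of diameter at most $\rho$ and $u\in\mathbb R^d$ satisfies $\|u-w_i\|\le\rho$ for all $i\in S$. Thus $u$ could be an honest vector, possibly a delayed one, in an honest family of diameter at most $\rho$. Define
$$\Gamma=\bigcap_{(S,u,\rho)}B(u,2\rho),$$
where the intersection is over all candidates and the balls are closed. This set is closed and convex, and Lemma 1 shows that it is non-empty. Let $p_i$ be the projection of $w_i$ onto $\Gamma$. The *Projected Mean* is
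$$\mathrm{PM}(\vec w)=\frac1h\sum_{i\in[h]}p_i.$$

**Theorem 4.** *Let $n>3f$. If $\vec x$ and $\vec w$ coincide on a core, then*
$$\sum_{i\in[h]}\|p_i-x_i\|\le2f\,\Delta(\vec x).$$
*Hence PM is $\frac{2f}h$-accurate, and Algorithm 2 with PM solves $\frac{2f}{h}$-averaging agreement.*

The proof is in Section C. By construction, each of the $f$ corrupted positions contributes at most $2\Delta(\vec x)$, which already exhausts the bound. The difficulty is that the projection may also move honest vectors. We show that whenever it does, the corrupted positions save at least as much in total.

**Remark 2.** The set $\Gamma$ is semialgebraic, so PM can be computed by quantifier elimination over the reals. We make no efficiency claim for it.

### 4.2 Optimal averaging in quadratic time

The *Shrunk Mean* (SM) is computed as follows, with ties broken by index.

1. For each $i$, let $I_i$ index the $h-f$ vectors nearest to $w_i$ among all $h$ vectors. Let $r_i=\max_{j\in I_i}\|w_i-w_j\|$.
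2. Let $S_0$ consist of the $h-f$ indices with the smallest $r_i$, and put $r_0=\max_{j\in S_0}r_j$. Relabel so that the other indices are $1,\dots,f$, with $r_0\le r_1\le\dots\le r_f$.
3. For $i\in[f]$, let $z_i$ be the mean of $(w_j)_{j\in I_i\cap S_0}$. Put
$$\mu_i=\max_{0\le l<i}\ \frac{r_i-r_l}{r_i-r_0\,l/f}\in[0,1],\qquad p_i=(1-\mu_i)w_i+\mu_iz_i,$$
with $\mu_i=0$ if $r_i=0$. For $j\in S_0$, put $p_j=w_j$.
4. Return $\mathrm{SM}(\vec w)=\frac1h\sum_ip_i$.

One evaluation takes $O(h^2d)$ operations.

**Theorem 5.** *Let $n>3f$. Then SM is $C$-accurate, and Algorithm 2 with SM solves $C$-averaging agreement, for*
$$C=\frac{2f+\max\{0,\,4f-n\}}{h}.$$
*This constant equals $2f/h$ when $n\ge4f$, and is always less than $3f/h$.*

The proof is in Section D. It is valid for every norm on $\mathbb R^d$.

**Remark 3.** Suppose that the honest inputs lie in a ball of radius $R$. By Proposition 1, all honest outputs lie within $3R$ of its center with PM, and within $4R$ with SM. This holds for $n>3f$, whereas the asynchronous guarantee of [13] is $2\sqrt{10}\,R$ for $n>4f$.

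## 5 Conclusion

The optimal constant for asynchronous Byzantine collaborative learning is $2f/(n-f)$. It is attained whenever the problem is solvable at all, and it is the same in every dimension. In particular, optimal averaging and optimal resilience can be achieved by one algorithm.

**Limitations.** For $3f<n<4f$, we do not know whether the exact constant can be attained in polynomial time. We do not claim that the gradient complexity of Algorithm 1 is optimal. The lower bound for learning uses $K_+\ge2K_-$, so it does not cover nodes that are told $K$ exactly. Finally, if the adversary knows the final index in advance, our learning bounds hold only on average over the iterates.

# Supplementary Material

## A The Threshold

For a random scalar or vector $X$, write $\|X\|_{\mathrm{rms}}=(\mathbb E\|X\|^2)^{1/2}$. This is a norm.

### A.1 Reduction from collaborative learning to averaging agreement

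*Proof of Theorem 2.* Let $\xi^{(j)}_t=g^{(j)}_t-\nabla\mathcal L^{(j)}(\theta_t^{(j)})$ and $s=\sigma\sqrt{2h/b}$. The choice of $b$ gives $s\le\delta K/8$. Since $\Delta(\vec\xi_t)^2\le2\sum_j\|\xi_t^{(j)}\|^2$, Assumption 3 yields
$$\|\Delta(\vec\xi_t)\|_{\mathrm{rms}}\le s,\qquad\|\bar\xi_t\|_{\mathrm{rms}}\le\frac{\sigma}{\sqrt{hb}}\le \frac sh\le Cs.$$

We first bound the drift $a_t=L\,\|\Delta(\vec\theta_t)\|_{\mathrm{rms}}$. By smoothness and the definition of $K$,
$$\|\Delta(\vec g_t)\|_{\mathrm{rms}}\le K+s+a_t.$$
The first guarantee of Avg, applied conditionally on the past, gives $a_{t+1}\le a_t+2^{-N}(K+s+a_t)$. We have $a_1=0$ and $(1+2^{-N})^T\le e^{\omega/2}\le1+\omega$. Therefore, for all $t\le T$,
$$K+s+a_t\le(1+\omega)(K+s).$$
In particular, $\|\Delta(\vec\theta_t)\|_{\mathrm{rms}}\le2\omega K_+/L\le\delta$. This gives the first requirement of Definition 1.

Next let $e_t=\bar\gamma_t-\nabla\bar{\mathcal L}(\bar\theta_t)$. We have
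$$e_t=(\bar\gamma_t-\bar g_t)+\frac1h\sum_j\Big(\nabla\mathcal L^{(j)}(\theta_t^{(j)})-\nabla\mathcal L^{(j)}(\bar\theta_t)\Big)+\bar\xi_t.$$
The second guarantee of Avg then gives
$$\begin{aligned}\|e_t\|_{\mathrm{rms}}&\le C(K+s+a_t)+a_t+Cs\\&\le\big(C+(C+1)\omega\big)(K+s)+Cs\\&\le\big((1+\delta/8)^2+\delta/8\big)CK\le(1+\delta/2)CK.\end{aligned}$$
Since $\bar\theta_{t+1}=\bar\theta_t-\bar\gamma_t/L$, smoothness implies
$$\bar{\mathcal L}(\bar\theta_{t+1})-\bar{\mathcal L}(\bar\theta_t)\le-\frac{\langle\nabla\bar{\mathcal L}(\bar\theta_t),\bar\gamma_t\rangle}{L}+\frac{\|\bar\gamma_t\|^2}{2L}=\frac{\|e_t\|^2-\|\nabla\bar{\mathcal L}(\bar\theta_t)\|^2}{2L}.$$
Summing over $t$ and using Assumptions 1 and 4, we obtain
$$\frac1T\sum_{t=1}^T\mathbb E\|\nabla\bar{\mathcal L}(\bar\theta_t)\|^2\le\frac{2L\mathcal L_{\max}}T+(1+\delta/2)^2C^2K^2\le(1+\delta)^2C^2K^2.$$
The left side equals $\mathbb E\|\nabla\bar{\mathcal L}(\bar\theta_*)\|^2$, because $*$ is independent of the execution. ∎

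### A.2 Necessity of the two conditions

*Proof of Theorem 3.* We treat both problems together. For learning, a node "with input $x$" has the noiseless loss $\frac12\|\theta-x\|^2$. Then $K=\Delta(\vec x)$ and $\nabla\bar{\mathcal L}(\theta)=\theta-\bar x$.

In the executions below, the honest inputs have diameter between $1$ and a fixed $R\ge2$, and norm at most $R+1$. We can thus give the algorithm the same parameters in all of them: $\theta_1=0$, $L=1$, $\sigma=0$, $\mathcal L_{\max}=(R+1)^2$, $K_-=1$ and $K_+=R$. When $\Delta(\vec x)=1$, every honest output $Y$ satisfies
$$\|Y-\bar x\|_{\mathrm{rms}}\le C+\eta,\tag{1}$$
where $\eta=2^{-N}$ for agreement and $\eta=(C+1)\delta$ for learning. Fix a unit vector $e$.

*Resilience.* Suppose that $h\le2f$. Take disjoint non-empty sets $A_0,A_1$ of at most $f$ nodes each, with $|A_0|+|A_1|=h$. Let $Z$ be the other $f$ nodes. For $a\in\{0,1\}$, the nodes of $A_a$ have input $aRe$.

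In execution $E_a$, the honest nodes are $A_a$ and $|A_{1-a}|$ nodes of $Z$, the latter with input $(aR+1)e$. All other nodes are silent. By (1), a fixed node of $A_a$ outputs $Y_a$ with $\|Y_a-aRe\|_{\mathrm{rms}}\le1+C+\eta$.

Now let $A_0\cup A_1$ be honest, and let $Z$ behave toward $A_a$ as in $E_a$. Delay the messages between $A_0$ and $A_1$ until both fixed nodes have output. Their outputs have the laws of $Y_0$ and $Y_1$. With $N=1$ or $\delta=1$, agreement bounds the rms distance between these outputs by $R/2$. Hence $R\le2(1+C+\eta)+R/2$, which is false for large $R$.

*Averaging constant.* Let $n>3f$. Partition the nodes into sets $P_+,P_-,Z$ of size $f$ and a non-empty set $M$. The inputs are $\pm e$ on $P_\pm$ and $0$ on $M$. When $Z$ is Byzantine and silent, a fixed node of $M$ almost surely outputs some $Y$.

For each sign, consider the execution in which $P_\mp$ is Byzantine but follows the protocol with input $\mp e$. The set $Z$ is honest with input $\pm e$, and its messages are delayed until the fixed node has output. That output has the law of $Y$. Here $\Delta(\vec x)=1$ and $\bar x=\pm\frac{2f}he$.

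Applying (1) for both signs gives $4f/h\le2(C+\eta)$. Letting $\eta\to0$ concludes the proof. ∎

## B Validated Averaging

*Proof of Proposition 1.* By induction on the round, reliable broadcast ensures that if one honest node accepts $y_s^{(k)}$, then all honest nodes eventually accept the same value. An honest node announces only values that it has accepted. A second induction therefore shows that, in each round, the values of all $h$ honest nodes are eventually accepted. So every honest node outputs.

Let $V_s$ be the set of values ever accepted in round $s$, including those of Byzantine nodes. A set $Q$ of $h$ nodes contains at least $h-f$ honest ones. Hence $(y_0^{(l)})_{l\in Q}$ coincides with a reordering of $\vec x$ in at least $h-f$ positions. Accuracy gives
$$V_1\subseteq B\big(\bar x,C\Delta(\vec x)\big).$$
By convexity, every later $V_s$ lies in the same ball.

For two sets $Q,Q'\subseteq[n]$ of size $h$, we have $|Q\setminus Q'|=|Q'\setminus Q|\le f$. The common terms of the two means cancel. Thus, for $s\ge2$,
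$$\operatorname{diam}V_s\le\frac fh\operatorname{diam}V_{s-1}\le\frac12\operatorname{diam}V_{s-1}.$$
It follows that $\operatorname{diam}V_{N+3}\le2^{-N-2}\cdot2C\Delta(\vec x)\le2^{-N}\Delta(\vec x)$. ∎

## C The Projected Mean

Fix $\vec w$. In this section, $S_0$ is a core of smallest diameter and $\rho_0$ is its diameter. Every candidate has $\rho\ge\rho_0$.

### C.1 Preliminary lemmas

**Lemma 1.** *Any two candidates $(S,u,\rho)$ and $(S',u',\rho')$ satisfy $\|u-u'\|\le\rho+\rho'$. Moreover, $w_j\in\Gamma$ for all $j\in S_0$.*

*Proof.* For the first claim, apply the triangle inequality through $w_m$, where $m\in S\cap S'$. For $j\in S_0$, the triple $(S_0,w_j,\rho_0)$ is a candidate. So $\|u-w_j\|\le\rho+\rho_0\le2\rho$ for every candidate $(S,u,\rho)$. ∎

Write $D_i=\|p_i-w_i\|$. The next lemma describes the candidates that force $w_i$ to move.

**Lemma 2.** *Suppose that $\rho_0>0$ and $D_i>0$, and let $e=(p_i-w_i)/D_i$. There is a finitely supported random candidate $(S',u,\rho)$ such that $v=(u-p_i)/(2\rho)$ is a unit vector and the following hold on its support.*

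*(a) Any two values $v,v'$ satisfy $\langle v,v'\rangle\ge1/2$.*

*(b) $\mathbb Ev=\alpha e$ for some $\alpha\ge1/\sqrt2$, and $\langle v,e\rangle\ge1/2$.*

*(c) $\langle v,w_m-p_i\rangle\ge\rho$ for all $m\in S'$.*

*(d) If $i$ belongs to a core of diameter at most $s$, then $\rho+D_i\langle v,e\rangle\le s$.*

*Proof.* Call a candidate *tight* if $\|u-p_i\|=2\rho$. Let $V$ be the set of unit vectors $(u-p_i)/(2\rho)$ of tight candidates. For two tight candidates,
$$u-u'=(\rho+\rho')(v-v')+(\rho-\rho')(v+v'),$$
and the two terms are orthogonal. Lemma 1 therefore gives $\|v-v'\|\le1$. So (a) holds throughout $V$.

Let $M=\max_m\|w_m-p_i\|$. Every candidate has $\|u-p_i\|\le\rho+M$, so $B(u,2\rho)\supseteq B(p_i,1)$ when $\rho\ge M+1$. The candidates with $\rho\le M+1$ form a compact set that contains all tight ones. In particular, $V$ is compact.

Suppose that $\langle\xi,v\rangle>0$ for all $v\in V$. We claim that $p_i+\tau\xi\in\Gamma$ for small $\tau>0$. It suffices to consider the compact set of candidates above, where
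$$\|u-p_i-\tau\xi\|^2-4\rho^2=\big(\|u-p_i\|^2-4\rho^2\big)-2\tau\langle\xi,u-p_i\rangle+\tau^2\|\xi\|^2.$$
The first term is never positive. On some open neighborhood of the tight candidates, $\langle\xi,u-p_i\rangle$ is bounded below by a positive constant. Outside that neighborhood, the first term is bounded above by a negative constant. This proves the claim. Since $p_i$ is the projection of $w_i$, it follows that $\langle\xi,e\rangle\ge0$.

In particular $V\ne\emptyset$, since otherwise we could take $\xi=-e$. Fix $v_0\in V$, and suppose only that $\langle\xi,v\rangle\ge0$ on $V$. By (a), the previous paragraph applies to $\xi+\varepsilon v_0$ for every $\varepsilon>0$. So again $\langle\xi,e\rangle\ge0$.

By separation, $e$ lies in the closed convex cone generated by $V$. The convex hull of $V$ is compact, and by (a) its points have norm at least $1/\sqrt2$. Hence the cone over this hull is already closed, and $\alpha e$ is a finite convex combination of points of $V$ for some $\alpha\in[1/\sqrt2,1]$. This combination defines the random candidate. By (a), $\alpha\langle v,e\rangle\ge1/2$, which completes (b).

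For (c), note that $\langle v,w_m-p_i\rangle=2\rho+\langle v,w_m-u\rangle\ge\rho$. For (d), take $m$ in both $S'$ and the given core. Then (c) gives
$$s\ge\langle v,w_m-w_i\rangle\ge\rho+D_i\langle v,e\rangle.\qquad∎$$

**Lemma 3.** *Suppose that $\rho_0>0$ and that $i$ belongs to a core of diameter at most $s$. Then $D_i\le\sqrt2\,(s-\rho_0)$. Moreover, $\|y-p_i\|\le\Delta+s$ for every candidate $(S,y,\Delta)$.*

*Proof.* Lemma 1 gives $\|y-w_i\|\le\Delta+s$, so both claims hold if $D_i=0$. Otherwise apply Lemma 2. Taking expectations in (d) gives $\rho_0+\alpha D_i\le s$, which proves the first claim.

If $\langle e,y-p_i\rangle\ge0$, then $\|y-p_i\|\le\|y-p_i+D_ie\|=\|y-w_i\|$, and we are done. If not, (b) shows that some candidate $(S',u,\rho)$ in the support has $\langle v,y-p_i\rangle<0$. Then Lemma 1 and (d) give
$$\|y-p_i\|\le\|y-p_i-2\rho v\|=\|y-u\|\le\Delta+\rho\le\Delta+s.\qquad∎$$

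**Lemma 4.** *Let $H\subset\mathbb R^d$ be compact and convex, with diameter at most $\Delta$. Let $w\in H$, and let $c$ be a point at distance $\gamma\le\Delta$ from $H$. There is a point $z$ with*
$$\|z-w\|\le\Delta-\gamma\qquad\text{and}\qquad\|z-y\|\le\|c-y\|\ \text{ for all }y\in H.$$

*Proof.* Let $c'$ be the projection of $c$ onto $H$. For all $y\in H$,
$$\|c-y\|^2\ge\|c'-y\|^2+\gamma^2.$$
Put $a=\|w-c'\|-(\Delta-\gamma)$. If $a\le0$, take $z=c'$.

Otherwise let $\xi$ be the unit vector from $c'$ toward $w$, and take $z=c'+a\xi$. Then $\|z-w\|=\Delta-\gamma$. For $y\in H$,
$$\langle\xi,c'-y\rangle=\langle\xi,w-y\rangle-\|w-c'\|\le\gamma-a.$$
Hence
$$\|z-y\|^2\le\|c'-y\|^2+2a(\gamma-a)+a^2\le\|c'-y\|^2+\gamma^2.\qquad∎$$

The last lemma is the main step. If a vector of a core $S$ moves far, then the vectors of $S_0$ that usually belong to the responsible candidates are close to the convex hull of $S$.

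**Lemma 5.** *Suppose that $\rho_0>0$. Let $S$ be a core of diameter at most $\Delta$, and let $H$ be the convex hull of $(w_m)_{m\in S}$. Let $i\in S$ have $D_i>0$, and let $(S',u,\rho)$ be the random candidate of Lemma 2 for $i$. Then, for every $j\in S_0$,*
$$\operatorname{dist}(w_j,H)\le\Delta-D_i\sqrt{1-\tfrac12\Pr(j\notin S')}.$$

*Proof.* Put $\gamma=\operatorname{dist}(w_j,H)$, $\pi=\Pr(j\notin S')$ and $\beta=(\Delta-\gamma)/D_i$. Since $S$ meets $S_0$, we have $\gamma\le\rho_0\le\Delta$. So $\beta\ge0$, and we must show that $\beta^2\ge1-\pi/2$.

As $\gamma\le\rho_0\le\rho$, Lemma 2(d) gives
$$\langle v,e\rangle\le\beta\quad\text{on the whole support.}\tag{2}$$
In particular $\beta\ge\alpha\ge1/\sqrt2$, which settles the case $\pi=1$. Assume now that $\pi<1$.

Apply Lemma 4 with $w=w_i$ and $c=w_j$, to obtain $z$ with $\|z-w_i\|\le\beta D_i$. Consider an outcome with $j\in S'$, and pick $m\in S\cap S'$. Then $\|z-w_m\|\le\|w_j-w_m\|\le\rho$. Together with Lemma 2(c), this yields $\langle v,z-p_i\rangle\ge0$. In other words,
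$$D_i\langle v,e\rangle\le\langle v,z-w_i\rangle\quad\text{whenever }j\in S'.\tag{3}$$

Let $g=\mathbb E[v\,\mathbf 1_{j\in S'}]$ and $\nu=\|g\|$. We have $\nu\le1-\pi$, and $\nu>0$ by Lemma 2(b). Averaging (3) over the outcomes with $j\in S'$ gives $\langle g,e\rangle\le\beta\nu$. Using (2) on the other outcomes gives
$$\alpha=\mathbb E\langle v,e\rangle\le\beta(\nu+\pi).$$
By Lemma 2(a), $\langle g,\mathbb Ev-g\rangle\ge\pi(1-\pi)/2$. Therefore
$$\nu^2+\frac{\pi(1-\pi)}2\le\langle g,\mathbb Ev\rangle=\alpha\langle g,e\rangle\le\beta^2\,\nu(\nu+\pi).$$
On the other hand,
$$\nu^2+\frac{\pi(1-\pi)}2-\Big(1-\frac\pi2\Big)\nu(\nu+\pi)=\frac\pi2(1-\nu)(1-\pi-\nu)\ge0.$$
Combining the last two displays and dividing by $\nu(\nu+\pi)$ gives $\beta^2\ge1-\pi/2$. ∎

### C.2 Correctness proof of PM

*Proof of Theorem 4.* Let $\vec x$ and $\vec w$ coincide on the core $S$. Put $\Delta=\Delta(\vec x)$ and $E_i=\|p_i-x_i\|$, and let $H$ be the convex hull of $(w_m)_{m\in S}$. For every $i$, the triple $(S,x_i,\Delta)$ is a candidate, and $x_i$ is within $\Delta$ of every point of $H$. Define
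$$D=\max_{i\in S}D_i,\qquad k=|S\setminus S_0|=|S_0\setminus S|.$$
By Lemma 1, $p_j=w_j$ for $j\in S_0$. The indices thus fall into four classes.

- On $S\cap S_0$, we have $E_i=0$.
- On the $k$ indices of $S\setminus S_0$, we have $E_i=D_i\le D$.
- On the $k$ indices of $S_0\setminus S$, we have $E_j\le\Delta+\operatorname{dist}(w_j,H)\le\Delta+\rho_0$.
- On the $f-k$ remaining indices, we have $E_i\le2\Delta$, because $p_i\in\Gamma$.

If $D\le\Delta-\rho_0$, these bounds sum to at most $2f\Delta$. This covers the case $\rho_0=0$. Indeed, in that case $\Gamma=\{w_m\}$ for any $m\in S\cap S_0$, and so $D\le\Delta$.

Assume from now on that $\rho_0>0$ and $D>\Delta-\rho_0\ge0$. Apply Lemma 2 to an index of $S$ that attains $D$, and let $(S',u,\rho)$ be the resulting random candidate. By parts (b) and (d), every outcome satisfies
$$\rho\le\Delta-D/2,\qquad\text{and hence}\qquad\rho-\rho_0\le D/2.\tag{4}$$
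Put $\kappa=(1-1/\sqrt2)D$. We now bound the last three classes again.

*Indices $i\in S\setminus S_0$.* If $i\in S'$ for some outcome, then Lemma 3 with $s=\rho$, together with (4), gives $D_i\le D/\sqrt2=D-\kappa$. In all cases,
$$E_i\le D-\kappa\Pr(i\in S').$$

*Indices $i\notin S\cup S_0$.* If $i\in S'$ for some outcome, then Lemma 3 and (4) give $E_i\le\Delta+\rho\le2\Delta-D/2\le2\Delta-\kappa$. In all cases,
$$E_i\le2\Delta-\kappa\Pr(i\in S').$$

*Indices $j\in S_0\setminus S$.* By concavity, $\sqrt{1-\pi/2}\ge1-(1-1/\sqrt2)\pi$ for $\pi\in[0,1]$. Lemma 5 therefore gives
$$E_j\le\Delta+\operatorname{dist}(w_j,H)\le2\Delta-D+\kappa\Pr(j\notin S').$$

When we add these bounds, the terms $kD$ and $-kD$ cancel. We obtain
$$\begin{aligned}\sum_iE_i&\le2f\Delta+\kappa\Big(\sum_{j\in S_0}\Pr(j\notin S')-\sum_{i\notin S_0}\Pr(i\in S')\Big)\\&=2f\Delta+\kappa\,\mathbb E\big[\,|S_0\setminus S'|-|S'\setminus S_0|\,\big].\end{aligned}$$
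The expectation is zero, since $|S'|=|S_0|$. This proves the inequality. Accuracy follows from the triangle inequality, and Proposition 1 applies because $2f/h<1$. ∎

## D The Shrunk Mean

In this section, $S_0$, $r_i$, $z_i$, $\mu_i$ and $p_i$ are as in Section 4.2.

**Lemma 6.** *For every integer $0\le a\le f$,*
$$\sum_{i=1}^a\max\{r_i,\ r_0+\mu_ir_i\}\le a\,r_a.$$

*Proof.* For $i\in[f]$, define
$$M_i=\max_{0\le l<i}\Big(r_l+\frac f{f-l}(r_i-r_l)\Big).$$
This sequence is non-decreasing, and the choice $l=0$ shows that $M_i\ge r_i$. Since $r_i-r_0l/f\ge r_i(1-l/f)$, we have
$$\mu_ir_i\le\max_{0\le l<i}\frac f{f-l}(r_i-r_l).$$
As $r_0\le r_l$, this gives $r_0+\mu_ir_i\le M_i$.

It remains to show that $\sum_{i\le a}M_i\le ar_a$. We use strong induction, the case $a=0$ being trivial. Let $l<a$ attain the maximum in $M_a$. Then
$$\sum_{i\le a}M_i\le lr_l+(a-l)M_a=ar_l+\frac{f(a-l)}{f-l}(r_a-r_l)\le ar_a.$$
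The last step uses $f(a-l)\le a(f-l)$, which holds because $a\le f$. ∎

*Proof of Theorem 5.* Let $\vec x$ and $\vec w$ coincide on the core $S$. Put
$$\Delta=\Delta(\vec x),\qquad k=|S\setminus S_0|=|S_0\setminus S|,\qquad\varepsilon=\frac{\max\{0,3f-h\}}f.$$
Every $i\in S$ has $r_i\le\Delta$, so $r_0\le\Delta$. Since $I_i$ meets $S$, we also have
$$\|w_i-x_j\|\le r_i+\Delta\qquad\text{for all }i,j\in[h].\tag{5}$$
Let $a$ be the number of indices $i\in[f]$ with $r_i\le\Delta$. Then $r_a\le\Delta$ and $S\setminus S_0\subseteq[a]$. In particular, $k\le a$.

The indices of $S\cap S_0$ have error $\|p_i-x_i\|=0$. Each $i\in S\setminus S_0$ has error $\mu_i\|z_i-w_i\|\le\mu_ir_i$. By (5), each index of $S_0\setminus S$ has error at most $\Delta+r_0$, and we charge this error to a distinct index of $S\setminus S_0$. This gives
$$\sum_{i\in[h]}\|p_i-x_i\|\le f\Delta+\sum_{i=1}^fc_i,\qquad c_i=\begin{cases}r_0+\mu_ir_i&\text{if }i\in S,\\ \|p_i-x_i\|-\Delta&\text{if }i\notin S.\end{cases}$$

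Consider $i\in[f]\setminus S$. The point $z_i$ is a mean of at least $h-2f$ vectors indexed by $S_0$. Those indexed by $S$ are within $\Delta$ of $x_i$. There are at most $k$ others, and by (5) they are within $\Delta+r_0$ of $x_i$. Hence
$$\|z_i-x_i\|\le\Delta+\lambda r_0,\qquad\text{where }\lambda=\min\Big\{1,\frac k{h-2f}\Big\}.$$
Using (5) once more, we get
$$c_i\le(1-\mu_i)r_i+\mu_i\lambda r_0\le r_i.\tag{6}$$
Moreover, $f\lambda=(h-2f)\lambda+(3f-h)\lambda\le k+\varepsilon f$. So $\lambda\le a/f+\varepsilon$.

For $i\le a$, the definition of $c_i$ and (6) give $c_i\le\max\{r_i,\,r_0+\mu_ir_i\}$. By Lemma 6, these terms sum to at most $a\Delta$.

For $i>a$, we have $i\notin S$ and $r_i>0$. Taking $l=a$ in the definition of $\mu_i$ shows that $\mu_i(r_i-r_0a/f)\ge r_i-r_a$. Then (6) gives
$$c_i\le r_i-\mu_i\Big(r_i-\frac{r_0a}f\Big)+\varepsilon r_0\le r_a+\varepsilon r_0\le(1+\varepsilon)\Delta.$$

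Altogether,
$$\sum_{i\in[h]}\|p_i-x_i\|\le(2f+\varepsilon f)\Delta.$$
Since $\varepsilon f=\max\{0,4f-n\}<f$, the rule is $C$-accurate with the stated constant, and $C<3f/h<2$. Proposition 1 completes the proof. ∎
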